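\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\BZ{\operatorname{Bz}}
\def\PGI{\operatorname{PGI}}
\def\Shift{\operatorname{Sh}}
\def\J{\operatorname{Jo}}
\def\DP{\operatorname{DP}}
\def\SDP{\operatorname{SDP}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}

\begin{document}

\title{Locally monotonic ways of counting decisive coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In \cite{FK} Freixas and Kurz mixed the Public Good index into the Banzhaf index, in order to favor minimal winning
coalitions without losing local monotonicity. The admissible proportion tends to zero as the number $n$ of players grows.
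We ask which rewards are admissible if a decisive player may be paid any non-negative function of the size of the
coalition and of its number of decisive players.

For every $n$ the answer is an explicit list of $O(n^3)$ linear inequalities. Once the payments in coalitions with a single
decisive player are fixed, there is a largest admissible payment function, apart from the grand coalition, which is
unconstrained. Multiplying the Shapley-Shubik coefficients by the number of decisive players gives an index that is locally
monotonic for all $n$. For the Banzhaf coefficients only non-increasing multipliers have this property.

We also obtain the exact cost of local monotonicity for the Johnston and Deegan-Packel indices. For the Banzhaf and Shift
indices, and for the Johnston and Shift Deegan-Packel indices, we determine how fast the cost tends to $1$, including the
leading constant.
\end{abstract}

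\maketitle

\section{Introduction}

\noindent
Many power indices are computed in the same way. One runs through the winning coalitions and makes a payment to each player
whose departure would turn the coalition into a losing one. This payment is constant for the Banzhaf index \cite{Banzhaf},
depends on the size of the coalition for the Shapley-Shubik index \cite{SS}, and depends on the number of decisive players
for the Johnston index \cite{Johnston}. The Public Good index \cite{Holler} and the Deegan-Packel index \cite{DP} pay only
if all members are decisive, i.e., if the coalition is minimal winning.

The last two indices can assign more power to a player with a smaller voting weight. Opinions differ on whether this failure
of \emph{local monotonicity} is a defect, see \cite{FM,HN}. Positive results have been obtained one family at a time. The
desirability relation of Isbell \cite{Isbell} is respected by the Banzhaf and Shapley-Shubik indices and by other semivalues,
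see \cite{CF,DLM}, by the Johnston index, see \cite{FMP}, and by a lexicographic ranking based on minimal winning
coalitions \cite{AFM}.

Freixas and Kurz \cite{FK} looked for locally monotonic indices that put extra emphasis on minimal winning coalitions. They
took convex combinations of two unnormalized indices, the first of them locally monotonic, and called the least sufficient
share of the first the \emph{cost of local monotonicity}. For weighted games with $n$ players they proved the lower bound
$\frac{n-3}{n-1}$ for the Banzhaf and Public Good indices, and the lower bound $1-\frac6n$ for the Johnston and Deegan-Packel
indices. For the Banzhaf index and the Shift index \cite{AF} they showed that the cost tends to $1$ exponentially fast. Their
matching upper bounds come from integer linear programming and concern at most $11$ players.

A convex combination with the Public Good index pays a bonus in one jump, at the moment when the last member of a coalition
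becomes decisive. So it is not clear whether the high cost is due to the aim or to the method. This suggests the question
of the present paper. \emph{If the payment may be any non-negative function of the size of the coalition and of its number of
decisive players, which payments are locally monotonic, and how strongly can they favor minimal winning coalitions?}
Such indices fit into the counting framework of Kurz \cite{inverse}, who in \cite[Section 4]{comment} advocates designing
indices beyond convex combinations. We are not aware of an earlier treatment of this question.

We show that local monotonicity is equivalent to an explicit system of linear inequalities. Each inequality comes from a
weighted game in which two players are told apart by a single coalition. Solving the system shows that a bonus which grows
gradually can be much larger than a jump. On top of the Banzhaf index, a minimal winning coalition of $n/2$ players can be
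paid about $\sqrt{\pi n/2}$ times as much as a coalition with one decisive player, and no more. Convex combinations with the
Public Good index only reach the factor $1+\frac{2}{n-3}$. We also characterize the semivalues that admit a bonus factor which
depends on the number of decisive players alone and works for all $n$. The Shapley-Shubik index admits one, and the Banzhaf
index does not.

The same inequalities give the exact cost for the Johnston and Deegan-Packel indices, which is $1-(3+2\sqrt2+o(1))/n$.
The Shift index and the Shift Deegan-Packel index \cite{AFMo} lie outside of our class. We treat them asymptotically, by
combining our basic identity with estimates of Littlewood-Offord type. This yields the leading term of one minus the cost in
both cases, and the limit shape of the polyhedron that was computed for $n\le 9$ in \cite[Section 7]{FK}.

Section~\ref{sec_notation} fixes the notation, and the characterization is proved in Section~\ref{sec_char}. Exact costs
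are derived in Section~\ref{sec_costs}. The largest bonus for a given number of players is determined in
Section~\ref{sec_largest}, while Section~\ref{sec_all_n} deals with all numbers of players at once. Shift-minimal winning
coalitions are the subject of Section~\ref{sec_shift}. Section~\ref{sec_conclusion} lists what remains open.

\section{Games, counting indices and costs}
\label{sec_notation}

\noindent
Let $N=\{1,\dots,n\}$. We abbreviate $S\cup\{i\}$ by $S+i$ and $S\setminus\{i\}$ by $S-i$. A family of sets is an
\emph{up-set} if it is closed under taking supersets within the ground set.

A \emph{simple game} $v$ on $N$ is given by an up-set of \emph{winning} coalitions that contains $N$ but not $\emptyset$.
The other coalitions are \emph{losing}. The game is \emph{proper} if no two winning coalitions are disjoint. Player $i$
\emph{dominates} player $j$, written $i\sqsupset j$, if $S+i$ wins whenever $S\subseteq N\setminus\{i,j\}$ and $S+j$ wins.
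Players that dominate each other are \emph{equivalent}. The game is \emph{complete} if the preorder $\sqsupset$ is total.
It is \emph{weighted}, written $v=[q;w_1,\dots,w_n]$ with $w_i\ge 0$, if $S$ wins exactly when
$w(S):=\sum_{i\in S}w_i\ge q$. In this case $w_i\ge w_j$ implies $i\sqsupset j$. The classes of weighted and of proper
weighted games are denoted by $\mathfrak{W}$ and $\mathfrak{W}^p$.

A member $i$ of a winning coalition $S$ is \emph{decisive} in $S$ if $S-i$ loses. Let $\mathcal{D}_i$ be the set of
coalitions in which $i$ is decisive, and let $d(S)$ be the number of decisive players of $S$. Player $i$ is \emph{null} if
$\mathcal{D}_i=\emptyset$. A winning coalition is \emph{minimal winning} if $d(S)=|S|$.

\begin{definition}
A \emph{payment function} for $n$ players assigns a real number $f(s,d)\ge 0$ to all integers $1\le d\le s\le n$. Its
\emph{counting index} is given by
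$$
  P^f_i(v)=\sum_{S\in\mathcal{D}_i} f\big(|S|,d(S)\big).
$$
\end{definition}

As in \cite{FK} all indices are raw, i.e., not normalized. With $[d=s]$ denoting $1$ if $d=s$ and $0$ otherwise, the classical
examples are the following.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
Banzhaf & Johnston & Public Good & Deegan-Packel & Shapley-Shubik\\
$\BZ$ & $\J$ & $\PGI$ & $\DP$ & \\ \hline
$1$ & $1/d$ & $[d=s]$ & $[d=s]/s$ & $(s-1)!\,(n-s)!/n!$\\ \hline
\end{tabular}
\end{center}

In a complete game, a minimal winning coalition is \emph{shift-minimal} if it becomes losing whenever a member is replaced by
a non-member that it strictly dominates. The Shift index $\Shift_i$ counts the shift-minimal winning coalitions $S$ containing
$i$. The Shift Deegan-Packel index $\SDP_i$ adds up $1/|S|$ over the same coalitions.

\begin{definition}
An index $P$ satisfies \emph{dominance} on a class of games if $P_i(v)\ge P_j(v)$ whenever $v$ is in the class and
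$i\sqsupset j$. It is \emph{locally monotonic} (LM) for $n$ players if it satisfies dominance on the weighted games with
$n$ players. If $P$ is LM and $\mathfrak{G}\subseteq\mathfrak{W}$, then the \emph{cost} $c_{(P,Q)}(n,\mathfrak{G})$ is the
least $\alpha\in[0,1]$ such that $\alpha P+(1-\alpha)Q$ satisfies dominance on the $n$-player games of $\mathfrak{G}$.
\end{definition}

All indices in this paper give the same value to equivalent players.

\section{A characterization of the locally monotonic counting indices}
\label{sec_char}

\noindent
Let $i\sqsupset j$ be two different players of a simple game and put $N'=N\setminus\{i,j\}$. Denote by $\cA$, $\cB$, $\cC$, and
$\cE$ the families of those $S\subseteq N'$ for which $S$, $S+j$, $S+i$, and $S+i+j$, respectively, is winning. These are
up-sets with $\cA\subseteq\cB\subseteq\cC\subseteq\cE$. Conversely, every such chain with $\emptyset\notin\cA$ and $N'\in\cE$
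defines a simple game in which $i\sqsupset j$. We call the members of $\cT=\cC\setminus\cB$ the \emph{separating coalitions}.

We pass from $\cB$ to $\cC$ by adding one separating coalition at a time. List $\cT$ by non-increasing cardinality, and let
$\cU_T$ be the union of $\cB$ with the part of the list up to and including $T$. For $T\in\cT$ and $k\in N'\setminus T$ we put
\begin{align*}
  s_T&=|T|+2, & e_T&=1+\big|\{l\in T: T-l\notin\cE\}\big|,\\
  K_T&=\{k\in N'\setminus T: T+k\notin\cA\}, & d_{T,k}&=1+\big|\{l\in T: T+k-l\notin\cU_T\}\big|.
\end{align*}
Note that $1\le e_T,d_{T,k}<s_T$ and $|K_T|\le n-s_T$.

\begin{lemma}
\label{lemma_difference}
For every payment function $f$, the difference $P^f_i(v)-P^f_j(v)$ equals
\begin{equation}
\label{eq_difference}
  \sum_{T\in\cT}\bigg(f(s_T-1,s_T-1)+f(s_T,e_T)-\sum_{k\in K_T}\Big(f(s_T,d_{T,k}+1)-f(s_T,d_{T,k})\Big)\bigg).
\end{equation}
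\end{lemma}
\begin{proof}
For an up-set $\cU$ between $\cB$ and $\cC$ let
$$
  \Phi(\cU)=\sum_{S\in\cU\setminus\cA} f\Big(|S|+1,\;1+\big|\{l\in S: S-l\notin\cU\}\big|\Big).
$$
Player $i$ receives $\Phi(\cC)$ from the coalitions without $j$, and player $j$ receives $\Phi(\cB)$ from the coalitions
without $i$. In $S+i+j$, player $i$ is decisive iff $S\in\cE\setminus\cB$, and player $j$ is decisive iff
$S\in\cE\setminus\cC$. If both are decisive, their payments cancel. If only $i$ is decisive, then $S$ is some $T\in\cT$ and
$d(T+i+j)=e_T$. Hence
$$
  P^f_i(v)-P^f_j(v)=\Phi(\cC)-\Phi(\cB)+\sum_{T\in\cT}f(s_T,e_T).
$$
A proper superset of a separating coalition lies in $\cB$ or occurs earlier in the list. So $\cU_T$ and
$\cU_T\setminus\{T\}$ are up-sets, and $T$ is a minimal member of $\cU_T$. Passing from $\cU_T\setminus\{T\}$ to $\cU_T$
therefore creates the new summand $f(s_T-1,s_T-1)$ in $\Phi$. The only other summands that change belong to the sets $T+k$
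with $k\in K_T$. Their second argument drops from $d_{T,k}+1$ to $d_{T,k}$, since $k$ is no longer counted. Adding up these
changes gives (\ref{eq_difference}).
\end{proof}

\begin{theorem}
\label{thm_char}
Let $f$ be a payment function for $n$ players and consider the inequalities
\begin{equation}
\label{ie_main}
  (n-s)\cdot\big(f(s,d+1)-f(s,d)\big)\le f(s-1,s-1)+f(s,e).
\end{equation}
\begin{enumerate}
  \item $P^f$ is LM if and only if (\ref{ie_main}) holds for all $1\le e\le d<s<n$. In this case $P^f$ satisfies dominance
        on all complete games with $n$ players.
  \item $P^f$ satisfies dominance on all simple games with $n$ players if and only if (\ref{ie_main}) holds for all
        $2\le s<n$ and all $d,e\in\{1,\dots,s-1\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We start with sufficiency. Suppose that (\ref{ie_main}) holds for $(s,d,e)=(s_T,d_{T,k},e_T)$ for all $k\in K_T$. Since
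$f\ge 0$ and $|K_T|\le n-s_T$, the term of $T$ in (\ref{eq_difference}) is then non-negative. This settles part~(2).

For part~(1) let $v$ be complete with $1\sqsupset\dots\sqsupset n$. It suffices to treat $j=i+1$ and to show
$e_T\le d_{T,k}$ for $k\in K_T$. As $T+i$ wins and $T+k$ loses, $k$ does not dominate $i$. Thus $k>j$ and $j\sqsupset k$.
If $l\in T$ and $T-l+i+j$ loses, then $T-l+i+k$ loses too. So $T+k-l$ is not in $\cC$ and hence not in $\cU_T$. This gives
$e_T\le d_{T,k}$.

For necessity we construct games with $\cT=\{T\}$, $s_T=s$, $e_T=e$, $K_T=N'\setminus T$, and $d_{T,k}=d$ for all $k\in K_T$.
For such a game $P_i^f(v)\ge P_j^f(v)$ is exactly (\ref{ie_main}).

In part~(1) we have $e\le d$. Let $T$ consist of $e-1$ players of weight $5$, $d-e$ players of weight $3$, and $s-1-d$ players
of weight $1$. Give weight $2$ to the other $n-s$ players of $N'$. Perturb these weights slightly, so that all subsets of $N'$
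have different weights. Put $w_i=4$, $q=w(T)+4$, and $w_j=4-\eta$ with a sufficiently small $\eta>0$. Then
$\cC=\{S:w(S)\ge w(T)\}$ and $\cT=\{T\}$, and every $T+k$ with $k\in N'\setminus T$ loses. A player $l\in T$ is counted in
$e_T$ iff $w_l>w_j$, and in $d_{T,k}$ iff $w_l>w_k$. So $e_T=e$ and $d_{T,k}=d$.

In part~(2) take $T\subseteq N'$ with $|T|=s-2$, and subsets $T',T''\subseteq T$ with $|T'|=d-1$ and $|T''|=e-1$. Let $\cC$ be
the up-set generated by $T$ and the sets $T+k-l$ with $k\in N'\setminus T$ and $l\in T\setminus T'$. Let $\cE$ be generated by
$\cC$ and the sets $T-l$ with $l\in T\setminus T''$. Put $\cB=\cC\setminus\{T\}$ and $\cA=\emptyset$. All generators of $\cC$
have the same size, so $\cB$ is an up-set and the parameters are as required.
\end{proof}

If $f$ is non-increasing in $d$, then the left hand side of (\ref{ie_main}) is never positive. This recovers dominance for
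the semivalues and the Johnston index. We remark that the two conditions of Theorem~\ref{thm_char} differ for every $n\ge 5$.
The function with $f(4,1)=n-4$, $f(4,2)=n-3$, and all other values zero satisfies the first one, but violates (\ref{ie_main})
for $(s,d,e)=(4,1,3)$.

Applied to $f(s,d)=h(s)\cdot[d=s]$, the theorem describes the counting indices that pay for minimal winning coalitions only.

\begin{corollary}
The index that pays $h(|S|)\ge 0$ to each member of each minimal winning coalition $S$ is LM for $n$ players if and only if
$(n-s)\,h(s)\le h(s-1)$ for all $2\le s<n$.
\end{corollary}

So the slowest admissible decay is $h(s)=(n-s-1)!$ for $s<n$. The lexicographic ranking of \cite{AFM} is the limiting case of
arbitrarily fast decay.

\section{Exact costs for four classical indices}
\label{sec_costs}

\noindent
For the Banzhaf, Johnston, Public Good, and Deegan-Packel indices, the polyhedron of locally monotonic combinations can now be
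written down for every $n$.

\begin{corollary}
\label{cor_polyhedron}
Let $\alpha_1,\dots,\alpha_4\ge 0$. The index $\alpha_1\BZ+\alpha_2\J+\alpha_3\PGI+\alpha_4\DP$ is LM for $n$ players if and
only if
\begin{equation}
\label{ie_four}
  2\alpha_1+\frac{n+s}{s(s-1)}\,\alpha_2\ \ge\ (n-s-1)\,\alpha_3+\left(\frac{n-s}{s}-\frac1{s-1}\right)\alpha_4
\end{equation}
for all $2\le s<n$. It satisfies dominance on the proper weighted games with $n$ players if and only if (\ref{ie_four}) holds
for all $3\le s<n$.
\end{corollary}
\begin{proof}
Here $f(s,d)=\alpha_1+\alpha_2/d+[d=s](\alpha_3+\alpha_4/s)$. Inequality~(\ref{ie_main}) is trivial for $d<s-1$. For $d=s-1$
it is strongest when $e=s-1$, and then it is (\ref{ie_four}).

Now consider proper games. If $\emptyset\in\cT$, then $\{i\}$ wins, so that $j$ is null and there is nothing to prove.
Otherwise all $s_T$ are at least $3$, which gives sufficiency. For necessity take the weighted game from the proof of
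Theorem~\ref{thm_char} with $e=d=s-1\ge 2$, but use the weight $1/n$ in place of the weight $2$. The parameters $e_T$, $K_T$,
and $d_{T,k}$ stay the same. The total weight is less than $w(T)+9<2q$, so the game is proper.
\end{proof}

\begin{corollary}
\label{cor_J_DP}
For $n\ge 4$ we have
$$
  c_{(\J,\DP)}(n,\mathfrak{W})=1-\min_{2\le s<n}\frac{n+s}{s(n-s+1)}.
$$
In particular, $1-c_{(\J,\DP)}(n,\mathfrak{W})\sim(3+2\sqrt2)/n$ as $n\to\infty$.
\end{corollary}
\begin{proof}
For $(\alpha_1,\dots,\alpha_4)=(0,\alpha,0,1-\alpha)$, Inequality~(\ref{ie_four}) reads
$1-\alpha\le\frac{n+s}{s(n-s+1)}$. For $s=2$ this bound is at most $1$, so the formula follows. The function
$\frac{1+z}{z(1-z)}$ on $(0,1)$ has its minimum $3+2\sqrt2$ at $z=\sqrt2-1$, which gives the asymptotics.
\end{proof}

For $n=5,\dots,10$ we get $\frac18,\frac14,\frac13,\frac25,\frac{11}{25},\frac12$. The first four values were computed in
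\cite[Section 6]{FK}, where the last two appear as lower bounds. In passing we note that $\alpha_2=\alpha_4=0$ gives
$c_{(\BZ,\PGI)}(n,\mathfrak{W})=\frac{n-3}{n-1}$ and $c_{(\BZ,\PGI)}(n,\mathfrak{W}^p)=\frac{n-4}{n-2}$ for $n\ge 4$.
The first of these is the value conjectured in \cite[Conjecture 1]{FK}.

\section{The largest bonus for minimal winning coalitions}
\label{sec_largest}

\noindent
We regard $f(s,1)$ as the basic payment for a coalition of size $s$, and $f(s,d)-f(s,1)$ as a bonus. One might expect that a
large bonus for some coalitions forces a small bonus for others. This is not the case. The values $f(n,d)$ do not occur in
Theorem~\ref{thm_char}, so that only sizes $s<n$ are of interest.

\begin{theorem}
\label{thm_largest}
Let $a_1,\dots,a_n\ge 0$. Put $f^\star(s,d)=a_s+(d-1)b_s$, where $b_1=b_n=0$ and
$$
  b_s=\frac{1}{(n-s)\binom{n-2}{s-2}}\sum_{u=2}^{s}\binom{n-2}{u-2}(a_{u-1}+a_u)\qquad\text{for }2\le s<n.
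$$
Then $P^{f^\star}$ satisfies dominance on all simple games with $n$ players. If $f$ is any payment function such that $P^f$ is
LM and $f(s,1)\le a_s$ for all $s$, then $f(s,d)\le f^\star(s,d)$ for all $1\le d\le s<n$.
\end{theorem}
\begin{proof}
Using $(s-2)\binom{n-2}{s-2}=(n-s+1)\binom{n-2}{s-3}$ we obtain
$$
  (n-s)\,b_s=a_{s-1}+(s-2)\,b_{s-1}+a_s=f^\star(s-1,s-1)+f^\star(s,1)
$$
for $2\le s<n$. As $f^\star(s,e)\ge f^\star(s,1)$, all inequalities of Theorem~\ref{thm_char}(2) hold for $f^\star$.

The second statement follows by induction on $s$, the case $s=1$ being an assumption. If $f(s-1,s-1)\le f^\star(s-1,s-1)$,
then (\ref{ie_main}) with $e=1$ gives $f(s,d+1)-f(s,d)\le b_s$ for all $d<s$. Hence $f(s,d)\le a_s+(d-1)b_s$.
\end{proof}

\begin{example}
For the basic payments $a_s=1$ of the Banzhaf index, the largest admissible payment in a minimal winning coalition of size
$s<n$ is
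$$
  f^\star(s,s)=1+\frac{2\sum_{u=0}^{s-2}\binom{n-2}{u}}{\binom{n-2}{s-1}}
  =\frac{\sum_{u=0}^{s-1}\binom{n-1}{u}}{\binom{n-2}{s-1}}.
$$
For even $n$ and $s=n/2$ this is $2^{n-2}/\binom{n-2}{n/2-1}\sim\sqrt{\pi n/2}$. In a locally monotonic convex combination of
$\BZ$ and $\PGI$ with $n\ge4$, a minimal winning coalition is paid at most $\frac{n-1}{n-3}$ times as much as any other
coalition with a decisive player.
\end{example}

\section{A bonus factor for all numbers of players}
\label{sec_all_n}

\noindent
The only convex combination of $\BZ$ and $\PGI$ that is LM for all $n$ is $\BZ$ itself, see \cite{FK}. We now look for a
bonus that does work for all $n$. Following \cite{DNW}, a \emph{semivalue} is given by a probability measure $\xi$ on $[0,1]$.
The uniform measure gives the Shapley-Shubik index, and the point mass at $\frac12$ gives $2^{1-n}\BZ$. For
$g:\mathbb{N}_{>0}\to\mathbb{R}_{\ge0}$ let $P^{\xi,g}$ be the counting index with
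$$
  f(s,d)=g(d)\int_0^1p^{s-1}(1-p)^{n-s}\,\mathrm{d}\xi(p).
$$
Adding a null player to a game does not change the values of $P^{\xi,g}$ for the other players. Indeed, $S$ is replaced by two
coalitions with the same decisive players, whose integrals add up to that of $S$.

\begin{definition}
Let $\beta\ge 0$. We call $\xi$ \emph{$\beta$-smooth} if the image of its restriction to $(0,1)$ under
$p\mapsto x=\ln\frac{p}{1-p}$ has a density $\varrho$ such that $\exp(-\beta x)\varrho(x)$ is non-increasing on $\mathbb{R}$.
\end{definition}

\begin{theorem}
\label{thm_semivalue}
Let $\xi$ and $g$ be as above.
\begin{enumerate}
  \item If $g$ is non-increasing, or if $\xi$ is $\beta$-smooth and $g(d)=\beta+d-1$, then $P^{\xi,g}$ satisfies dominance on
        all simple games.
  \item If $P^{\xi,g}$ is LM for all $n$ and $g(d_0+1)>g(d_0)$ for some $d_0$, then $\xi$ is $\beta$-smooth for
        $\beta=g(1)/\big(g(d_0+1)-g(d_0)\big)$.
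\end{enumerate}
\end{theorem}
\begin{proof}
Put $\varphi_{u,r}(p)=p^u(1-p)^r$ and $I(u,r)=\int\varphi_{u,r}\,\mathrm{d}\xi$. With $u=s-2\ge0$ and $r=n-s\ge1$,
Inequality~(\ref{ie_main}) becomes
\begin{equation}
\label{ie_moments}
  r\big(g(d+1)-g(d)\big)I(u+1,r)\le g(u+1)I(u,r+1)+g(e)I(u+1,r),
\end{equation}
where $d,e\le u+1$. Consider the linear functional
$\Lambda(\varphi)=\int\big(\beta\varphi+p(1-p)\varphi'\big)\,\mathrm{d}\xi$. We have
\begin{equation}
\label{eq_lambda}
  \Lambda(\varphi_{u,r})=(\beta+u)I(u,r+1)+(\beta-r)I(u+1,r).
\end{equation}
By a test function we mean a smooth non-negative function with compact support in $(0,1)$. In the variable $x$ the operator
$p(1-p)\frac{\mathrm{d}}{\mathrm{d}p}$ is $\frac{\mathrm{d}}{\mathrm{d}x}$. So for a test function
$\varphi=\exp(-\beta x)\psi(x)$ we get $\Lambda(\varphi)=\int\psi'(x)\exp(-\beta x)\,\mathrm{d}\xi$. A distribution on
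$\mathbb{R}$ has a non-positive derivative iff it is a non-increasing function. Thus $\xi$ is $\beta$-smooth iff
$\Lambda(\varphi)\ge0$ for all test functions.

(1) For non-increasing $g$ Inequality~(\ref{ie_moments}) is trivial. For $g(d)=\beta+d-1$ its strongest case is $e=1$, which
says $\Lambda(\varphi_{u,r})\ge0$. To prove this, take a smooth $\chi\ge0$ with compact support in $\mathbb{R}$ and
$\chi(0)=1$. Apply $\Lambda$ to the test functions $\varphi_{u,r}\cdot\chi(x/C)$ and let $C\to\infty$. By dominated
convergence the part of $\Lambda(\varphi_{u,r})$ coming from $(0,1)$ is non-negative. At $p=0$ and $p=1$ the integrand is
$\beta\varphi_{u,r}\ge0$. Now Theorem~\ref{thm_char}(2) applies.

(2) Let $u\ge d_0-1$ and $r\ge 1$, and let $\Delta>0$ be the maximum of $g(d+1)-g(d)$ over $1\le d\le u+1$. Then
$g(1)\le\beta\Delta$ and $g(u+1)\le(\beta+u)\Delta$. We use (\ref{ie_moments}) for a maximizing $d$ and $e=1$, and divide by
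$\Delta$. By (\ref{eq_lambda}) this yields $\Lambda(\varphi_{u,r})\ge0$. The Bernstein polynomials of a test function
$\varphi$ converge to $\varphi$ uniformly, together with their first derivatives. For large degree they are non-negative
combinations of the $\varphi_{u,r}$ with $u\ge d_0-1$ and $r\ge1$, because $\varphi$ vanishes near $0$ and $1$. Hence
$\Lambda(\varphi)\ge0$.
\end{proof}

So a semivalue admits a factor $g$ that increases somewhere if and only if it is $\beta$-smooth for some $\beta$. For the two
best known semivalues we can list all admissible factors.

\begin{corollary}
\label{cor_SSI}
Let $g:\mathbb{N}_{>0}\to\mathbb{R}_{\ge0}$.
\begin{enumerate}
  \item For the Banzhaf semivalue, $P^{\xi,g}$ is LM for all $n$ if and only if $g$ is non-increasing.
  \item For the Shapley-Shubik semivalue, $P^{\xi,g}$ is LM for all $n$ if and only if $g(d)=\lambda d+h(d)$, where
        $\lambda\ge0$ and $h$ is non-negative and non-increasing.
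\end{enumerate}
\end{corollary}
\begin{proof}
A point mass at $\frac12$ has no density, which gives (1). The uniform measure has $\varrho(x)=\exp(x)/(1+\exp(x))^2$ and is
$1$-smooth. So the functions in (2) are admissible. For the converse we use $I(u,r+1)/I(u+1,r)=(r+1)/(u+1)$. Dividing
(\ref{ie_moments}), with $e=1$, by $rI(u+1,r)$ and letting $r\to\infty$ gives
$$
  g(d+1)-g(d)\le g(t)/t\qquad\text{for all }t\ge d.
$$
The case $t=d$ shows that $g(t)/t$ is non-increasing. Let $\lambda$ be its limit. Then $h(d)=g(d)-\lambda d$ is non-negative,
and letting $t\to\infty$ shows that $h$ is non-increasing.
\end{proof}

In particular, the index
\begin{equation}
\label{eq_new_index}
  \sum_{S\in\mathcal{D}_i}d(S)\cdot\frac{(|S|-1)!\,(n-|S|)!}{n!}
\end{equation}
satisfies dominance on all simple games. In a minimal winning coalition of size $s$ it pays $s$ times as much as in a
coalition of the same size with one decisive player. There is no room on either side: the factor $g(d)=d^\gamma$ is admissible
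only for $\gamma\le0$ and for $\gamma=1$.

\begin{example}
For $v=[51;35,20,15,15,15]$ the normalized Public Good index is $\frac1{15}(4,2,3,3,3)$, which violates LM. The Shapley-Shubik
index is $\frac1{60}(27,12,7,7,7)$. The normalization of (\ref{eq_new_index}) is $\frac1{25}(8,5,4,4,4)$.
\end{example}

\section{Asymptotic costs for shift-minimal winning coalitions}
\label{sec_shift}

\noindent
In this section $m=n-2$ tends to infinity, and
$$
  \mu=\binom{m}{\lfloor m/2\rfloor}\sim 2^m\sqrt{\frac{2}{\pi m}}.
$$
For non-equivalent players $i\sqsupset j$ of a complete game let $\cF$ be the family of all $S\subseteq N'$ such that $S+j$ is
shift-minimal winning. Lemma~\ref{lemma_difference} and Sperner's theorem give
\begin{equation}
\label{ie_basic}
\begin{aligned}
  \BZ_i-\BZ_j&=2|\cT|, &\qquad \PGI_j-\PGI_i&\le\sum_{T\in\cT}(m-|T|),\\
  \J_i-\J_j&\ge\sum_{T\in\cT}\frac{2}{|T|+1}, &\qquad \Shift_j-\Shift_i&\le|\cF|\le\mu.
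\end{aligned}
\end{equation}
The main task is to bound $|\cF|$ in weighted games with a single separating coalition. We prepare this with a standard local
limit estimate and a bound for antichains.

\begin{lemma}
\label{lemma_local}
Fix $\varepsilon>0$. Let the $m$ players of $N'$ have weights in $[0,m^{1/3}]$, at least $\varepsilon m$ of them equal to $1$,
and put $V=\sum_{k\in N'} w_k^2$. For a uniformly random $S\subseteq N'$ we have
$$
  \Pr\big[\theta<w(S)\le\theta+1\big]=\sqrt{\frac{2}{\pi V}}\,\exp\left(-\frac{2\big(\theta-w(N')/2\big)^2}{V}\right)+o(m^{-1/2}),
$$
uniformly in the weights and in $\theta\in\mathbb{R}$.
\end{lemma}
\begin{proof}
Set aside $y=\lfloor\varepsilon m/2\rfloor$ players of weight $1$, and let $X$ be the weight of the remaining part of $S$.
Let $\gamma$ be the normal density with mean $y/2$ and variance $y/4$. By the local de Moivre-Laplace theorem the conditional
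probability given $X$ is $\gamma(\theta-X)+o(m^{-1/2})$. By the Berry-Esseen theorem the distribution function of $X$ is
within $O(m^{-1/6})$ of that of a normal variable with the same mean and variance. Since $\gamma$ has total variation
$O(m^{-1/2})$, replacing $X$ by this normal variable changes $\mathbb{E}\,\gamma(\theta-X)$ by $o(m^{-1/2})$. The result is
the normal density with mean $w(N')/2$ and variance $V/4$, evaluated at $\theta$.
\end{proof}

Let $M(h)$ be the set of subsets of $\{1,\dots,h\}$, ordered by the upward moves of inserting $1$ and of replacing an element
$l$ by a missing element $l+1$. The rank of a subset is the sum of its elements. Stanley \cite{Stanley} proved that $M(h)$ is
rank symmetric, rank unimodal, and strongly Sperner. A product of posets with these three properties has them as well
\cite{PSS}. In particular, no antichain in a product of posets $M(h)$ is larger than the largest rank level. The connection
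between $M(h)$ and shift-minimal coalitions is well known, see \cite{KS}.

\begin{lemma}
\label{lemma_groups}
Fix $h$. In a complete game let $N'$ be partitioned into groups $G$, each consisting of at most $h$ pairwise non-equivalent
players, and put $V=\sum_G\big(1^2+2^2+\dots+|G|^2\big)$. Then $|\cF|\le\big(\sqrt{m/V}+o(1)\big)\mu$.
\end{lemma}
\begin{proof}
Label the players of each group by $1,\dots,|G|$, from the weakest to the strongest. This identifies the subsets of $N'$ with
the product of the posets $M(|G|)$. Upward moves keep $S+j$ winning, and a single downward move from a member of $\cF$ makes it
losing. So $\cF$ is an antichain. The size of each rank level is bounded by Lemma~\ref{lemma_local}, with the labels as
weights and $\varepsilon=1/h$.
\end{proof}

\begin{lemma}
\label{lemma_key}
Consider a sequence of weighted games with $m\to\infty$, each with a pair $i\sqsupset j$ that has exactly one separating
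coalition $T$. Suppose that $|T|/m\to\tau$ and $|\cF|/\mu\to\kappa>\frac12$, and put $\sigma=\max(\tau,1-\tau)$. Then
$$
  \kappa^2\le\frac{1-\sigma}{\sigma}\qquad\text{and}\qquad\kappa^2\le\frac12.
$$
\end{lemma}
\begin{proof}
Throughout, $m$ is assumed to be large. By averaging we choose representations in which equivalent players have equal weights.
A null player in $N'$ would give $|\cF|\le(\frac12+o(1))\mu$ by Sperner's theorem. So all weights in $N'$ are positive. By a
class we mean the intersection of an equivalence class with $N'$. The set $T$ is the only subset of $N'$ with weight in
$[q-w_i,q-w_j)$. Hence $T$ is a union of classes, and $S+j$ wins iff $w(S)>w(T)$.

\emph{Step 1: most players lie in large classes.}
Fix $0<\delta<\frac12$ with $\kappa\sqrt{1-\delta}>\frac12$. Choose an integer $h$ with $h^2\ge24/\delta$, and put
$\varepsilon=\delta/(2h)$. Suppose that at least $\delta m$ players lie in classes with fewer than $\varepsilon m$ members.
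List $h\lceil\varepsilon m\rceil$ of them, class by class, and group them according to their position modulo
$\lceil\varepsilon m\rceil$. Each group consists of $h$ pairwise non-equivalent players. Let all other players form groups of
size one. Then Lemma~\ref{lemma_groups} applies with $V\ge\varepsilon mh^3/3\ge4m$, which contradicts $\kappa>\frac12$.

Let $Y$ be the class of smallest individual weight among the classes with at least $\varepsilon m$ members, and scale this
weight to $1$. Then all but at most $\delta m$ players of $N'$ have weight at least $1$.

\emph{Step 2: $T$ splits the weight almost evenly.}
Put $L=\{k\in N':w_k\le m^{1/3}\}$, $H=N'\setminus L$, and from now on $V=\sum_{k\in L}w_k^2\ge\varepsilon m$. Only $o(\mu)$
subsets of $N'$ avoid $Y$. By minimality, a member of $\cF$ that meets $Y$ has weight in $(w(T),w(T)+1]$. For a uniformly
random $S\subseteq N'$ let
$$
  Z=w(S\cap H)+w(L)/2-w(T).
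$$
We condition on $S\cap H$ and apply Lemma~\ref{lemma_local} with the weights in $H$ replaced by zero. This gives
\begin{equation}
\label{ie_kappa}
  \kappa-o(1)\le\sqrt{m/V}\cdot\mathbb{E}\exp\big(-2Z^2/V\big).
\end{equation}
In particular $V\le4m$, and therefore
\begin{equation}
\label{ie_Z}
  \mathbb{E}\exp\big(-Z^2/(2m)\big)\ge\big(\kappa-o(1)\big)\sqrt{V/m}.
\end{equation}
As $V\ge\varepsilon m$, there is a constant $C$ with $\Pr\big[|Z|\le C\sqrt m\,\big]\ge1/C$.

The subsets of $H$ with weight in a given interval of length $m^{1/3}$ form an antichain under inclusion. As in
Erd\H{o}s \cite{Erdos}, such an interval thus contains $Z$ with probability $O\big((|H|+1)^{-1/2}\big)$. Covering
$[-C\sqrt m,C\sqrt m\,]$ by $O(m^{1/6})$ such intervals gives $|H|=O(m^{1/3})$.

It follows that $V\ge(1-\delta-o(1))m$. By the choice of $\delta$, the right hand side of (\ref{ie_Z}) now exceeds $\frac12$
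by a positive constant. For $k\in H$, changing the membership of $k$ changes $Z$ by $w_k$. So $|Z|\ge w_k/2$ with probability
at least $\frac12$, and the left hand side of (\ref{ie_Z}) is at most $\frac12+\frac12\exp\big(-w_k^2/(8m)\big)$. Thus all
weights in $H$ are $O(\sqrt m)$, and $w(H)=O(m^{5/6})$. Since $|Z|\le C\sqrt m$ for some $S$, we get $w(T)=w(L)/2+o(m)$.
Hence
$$
  w(L\cap T)=w(L\setminus T)+o(m).
$$

\emph{Step 3: an even split forces a large variance.}
One of the sets $L\cap T$ and $L\setminus T$ contains at least $(\sigma-\delta-o(1))m$ players of weight at least $1$. By
Step~2, both sets have weight at least $(\sigma-\delta-o(1))m$. The Cauchy-Schwarz inequality yields
$$
  V\ge\big(\sigma-\delta-o(1)\big)^2m^2\left(\frac1{|T|}+\frac1{m-|T|}\right).
$$
With (\ref{ie_kappa}) we obtain $\kappa^2\le\sigma(1-\sigma)/(\sigma-\delta)^2$. Letting $\delta\to0$ proves the first
inequality, which implies the second one if $\sigma\ge\frac23$.

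If $\sigma<\frac23$, we can form at least $m/3$ disjoint pairs, each with one player from $T$ and one from $N'\setminus T$.
The two players of a pair are non-equivalent, because $T$ is a union of classes. With all other players as groups of size one,
the sum of squares in Lemma~\ref{lemma_groups} is at least $m+3\cdot m/3=2m$. So $\kappa^2\le\frac12$ in this case too.
\end{proof}

After rescaling, the polyhedron of locally monotonic combinations of $\BZ$, $\PGI$, and $\Shift$ tends to a quadrilateral, in
the following sense.

\begin{theorem}
\label{thm_polygon}
Fix $x,y\ge0$ and put $\Gamma=\max\big(x+\frac{y}{2},\ \frac{2x}{3}+\frac{y}{\sqrt2}\big)$. For all sufficiently large $n$
the index
$$
  \BZ+\frac{2x}{n}\cdot\PGI+\frac{2y}{\mu}\cdot\Shift
$$
is LM if $\Gamma<1$, and it is not LM if $\Gamma>1$.
\end{theorem}
\begin{proof}
By (\ref{ie_basic}) the index is LM iff $\Gamma_n\le1$, where $\Gamma_n$ is the maximum of
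$$
  x\cdot\frac{\PGI_j-\PGI_i}{n|\cT|}+y\cdot\frac{\Shift_j-\Shift_i}{\mu|\cT|}
$$
over all weighted games with $n$ players and all non-equivalent $i\sqsupset j$. We show that $\Gamma_n\to\Gamma$.

For the upper bound we take maximizers along a subsequence on which $\Gamma_n$ tends to its upper limit and
$|\cF|/(\mu|\cT|)$ tends to some $\kappa$. If $\kappa\le\frac12$, then (\ref{ie_basic}) bounds the limit by $x+y/2$. Otherwise
$|\cT|=1$ eventually, and Lemma~\ref{lemma_key} applies to a further subsequence. It gives $\kappa\le1/\sqrt2$ and
$$
  1-\tau\le\sigma\le\frac{1}{1+\kappa^2}\le\frac23+\frac1{\sqrt2}-\kappa.
$$
The last step holds since there is equality for $\kappa=1/\sqrt2$ and the derivative of $1/(1+\kappa^2)$ is at least $-1$.
So the limit is at most $x\big(\frac23+\frac1{\sqrt2}-\kappa\big)+y\kappa$. This expression is linear in $\kappa$, and it is at
most $\Gamma$ both for $\kappa=\frac12$ and for $\kappa=1/\sqrt2$.

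For the lower bound we use two families of games. The first is essentially the parametric family of \cite[Section 6]{FK}.
In both, the players of $N'\setminus T$ have weight $1$, those of $T$ are heavier, and $T$ is the only subset of $N'$ of weight
$w(T)$. We put $w_j=w(N')+1$, $w_i=w_j+\eta$ with a sufficiently small $\eta>0$, and $q=w(T)+w_i$. Then all subsets of $N'$
lose, $\cT=\{T\}$, and $S+j$ wins iff $w(S)>w(T)$. Lemma~\ref{lemma_difference} gives $\PGI_j-\PGI_i=m-|T|-1$. If
$S\subseteq N'$ and $S+i$ is shift-minimal winning, then $S+j$ loses and so $S=T$. Hence $\Shift_j-\Shift_i\ge|\cF|-1$.

First let $T$ consist of $t=\lfloor m/3\rfloor$ players of weight $2+1/m$. Here $S+j$ wins iff
$2|S\cap T|+|S\setminus T|\ge2t+1$, and all $S$ with equality belong to $\cF$. By Lemma~\ref{lemma_local}, applied to the
weights $2$ and $1$, their number is $(1/\sqrt2+o(1))\mu$. So $\Gamma_n\ge\frac{2x}3+\frac{y}{\sqrt2}-o(1)$.

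Second let $T$ consist of one player of weight $\lfloor m/2\rfloor+\frac12$. All subsets of $N'\setminus T$ of size
$\lfloor m/2\rfloor+1$ belong to $\cF$, and there are $(\frac12+o(1))\mu$ of them. So $\Gamma_n\ge x+\frac y2-o(1)$.
\end{proof}

\begin{theorem}
\label{thm_shift_costs}
As $n\to\infty$ we have
$$
  1-c_{(\BZ,\Shift)}(n,\mathfrak{W})\sim\frac{2\sqrt2}{\mu}\qquad\text{and}\qquad
  1-c_{(\J,\SDP)}(n,\mathfrak{W})\sim\frac{2}{\mu}.
$$
\end{theorem}
\begin{proof}
The first statement is the case $x=0$ of Theorem~\ref{thm_polygon}. For the second let $R_n$ be the maximum of
$(\SDP_j-\SDP_i)/(\J_i-\J_j)$ over all weighted games with $n$ players and all non-equivalent $i\sqsupset j$. If $R_n\ge0$,
then the cost is $R_n/(1+R_n)$. So we have to prove $R_n\sim\mu/2$.

By Hoeffding's inequality only $o(\mu/m)$ subsets of $N'$ have fewer than $m/2-m^{2/3}$ elements. Thus
$$
  \SDP_j-\SDP_i\le\sum_{S\in\cF}\frac1{|S|+1}\le\frac2m\big(|\cF|+o(\mu)\big).
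$$
If $|\cT|\ge2$, then $\J_i-\J_j\ge4/(m+1)$ by (\ref{ie_basic}), and the ratio is at most $(\frac12+o(1))\mu$. If $\cT=\{T\}$,
we pass to a subsequence with $|T|/m\to\tau$ and $|\cF|/\mu\to\kappa$. By (\ref{ie_basic}) the ratio is at most
$(\kappa\tau+o(1))\mu$. Either $\kappa\le\frac12$, or Lemma~\ref{lemma_key} gives
$\kappa^2\tau^2\le\sigma(1-\sigma)\le\frac14$. In both cases $\kappa\tau\le\frac12$.

For the lower bound we modify a family from the end of \cite[Section 6]{FK}. Let $z\in\{m,m+1\}$ be odd and
$v=[2m;z,2,\dots,2,1]$, with $m$ players of weight $2$. Let $w_i=2$ and $w_j=1$. A separating coalition has weight $2m-2$, so
by parity it consists of the other $m-1$ players of weight $2$. Here $s_T=m+1$, $e_T=m$, and $K_T=\emptyset$. Hence
$\J_i-\J_j=2/m$. Put $b=(2m-z-1)/2$. Player $j$, the player of weight $z$, and any $b$ players of $T$ have total weight exactly
$2m$, so they form a shift-minimal winning coalition. As before, $T+i$ is the only possible shift-minimal winning coalition
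that contains $i$ but not $j$. Therefore
$$
  \SDP_j-\SDP_i\ge\frac1{b+2}\binom{m-1}{b}-1\sim\frac{\mu}{m},
$$
which gives $R_n\ge(\frac12-o(1))\mu$.
\end{proof}

So for large $n$, equal division lowers the cost in the case of minimal winning coalitions, by Section~\ref{sec_costs}, but
raises it in the case of shift-minimal winning coalitions.

\section{Conclusion}
\label{sec_conclusion}

\noindent
For indices that pay decisive players according to the size of the coalition and its number of decisive players, local
monotonicity can be decided without enumerating any games. It only requires that the payment does not rise too steeply when
one more member becomes decisive. Convex combinations with the Public Good index use just the last of these steps, which
explains their high cost. A bonus that is spread over all steps can be large. Based on the Shapley-Shubik coefficients it even
gives an index, namely (\ref{eq_new_index}), that respects desirability in every simple game.

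Some questions remain open. Our results on shift-minimal winning coalitions are asymptotic and do not give the exact costs for
a fixed number of players. We have not characterized the counting indices that are locally monotonic on constant-sum games.
Finally, an axiomatic or bargaining foundation of the index (\ref{eq_new_index}) would help to judge it as a rule for dividing
a public good.

\end{document}
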